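# Collecting Samples in an Unknown MDP at the Cost of the Optimal Cover and Its Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent follows one trajectory in an unknown communicating MDP with $S$ states, $A$ actions and diameter $D$. It must play each state-action pair a prescribed number of times, $B$ times in total. Tarbouriech, Pirotta, Valko and Lazaric showed that $\tilde O(BD+D^{3/2}S^2A)$ steps suffice. We give an algorithm that needs $\phi+\tilde O(R)$ steps. Here $\phi$ is the mass of the smallest circulation covering the requirement, and even an agent that knows the dynamics needs $\phi-D$ steps in expectation. The term $R$ measures the transition noise at near-optimal primal-dual solutions of the covering program. It is always $O(\sqrt{DSA\phi}+DSA)$, and it equals $DSA$ in deterministic MDPs. As the requirement is scaled up, it is at most $\sqrt{SA\,V^\star}$ plus a constant, where $V^\star$ is the variance at optimal solutions. Matching lower bounds hold over a range of noise levels. For adaptive requirements, we show that the worst-case ratio to $\phi$ is $\tilde\Theta(\sqrt{SA})$ for large $\phi$.

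## 1 Introduction

Many reinforcement learning algorithms are designed for a sampling oracle (SO), which returns a transition from any requested state-action pair. An online agent has to travel to a pair before sampling it, and it has to learn the route on the way.

Tarbouriech et al. [1] separate the choice of samples from their collection. Their algorithm GOSPRL meets a requirement $b$ in time
$$\tilde O\big(BD+D^{3/2}S^2A\big)\quad\text{and}\quad \tilde O\Big(\sum_s\big(D_sb(s)+D_s^{3/2}S^2A\big)\Big),$$
where $D_s$ is the worst-case expected time needed to reach $s$. These bounds charge a separate journey for each sample. The authors leave open whether a learner can approach the best strategy for known dynamics.

This paper shows that it can, and that the remaining difference is controlled by the noise near optimal solutions. Our contributions are the following.

- For fixed requirements, our algorithm SHADOW needs $\phi(b)+\tilde O(R(b))$ steps (Thm. 1). The leading constant is one, no term is quadratic in $S$, and none of $D$, $\phi$ or $R$ has to be known.
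- For adaptive requirements, we reduce the additive term of [1] to $\tilde O(DSA)$ and give a $\tilde O(\sqrt{SA})$-competitive algorithm (Thm. 2).
- We prove lower bounds matching $R(b)$, the term $DSA$ and the ratio $\sqrt{SA}$ (Thm. 3).

**Related work.** Al-Marjani et al. [2] introduced the minimum-flow benchmark for stochastic episodic MDPs. They attain it up to a constant and a logarithmic factor, with an additive cost quadratic in $S$. Shortest-path learning has been sharpened since [1], for one goal [3] and for several [4]. Variance-dependent regret for a fixed reward is studied in [5], where the additive term is a factor $S$ above the lower bound. To our knowledge, no variance-dependent guarantee of the form of Thm. 1 was available for sample collection.

Several of our ingredients have precedents. The virtual learner is a stochastic primal-dual method [6]. It combines online Newton steps [7] with log-barrier updates and loss predictions [8], and its halving rule plays the role of the increasing learning rates in [9]. The tracking potential is of the type used in mixed packing and covering [10]. The planner is closest to the dyadic value iteration of Chen, Lu and Zhang [11], which also pairs supersolutions with lower certificates, for one reward and a generative model. To reuse data across adaptively chosen rewards, we take a union bound over doubling schedules, following Zhang et al. [12]. The square-root competitive ratio has an analogue in online set cover [13].

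## 2 Problem Definition

Consider a reset-free MDP with $S\ge2$ states, $A$ actions and kernel $p$. Write $m=SA$. Pairs are denoted by $j=(s_j,a_j)$, and $N_t(j)$ counts the plays of $j$ up to time $t$. Let $D_g$ be the largest, over starting states, of the minimal expected time to reach $g$, and let $D=\max_gD_g$.

**Definition 1.** Given possibly history-dependent requirements $b_t\in\mathbb N^m$, let $T$ be the first time at which $N_t\ge b_t$. The sample complexity $\mathcal C(\mathfrak A,b,\delta)$ of an algorithm $\mathfrak A$ is the $(1-\delta)$-quantile of $T$.

We keep the two assumptions of [1].

**Assumption 1.** The diameter $D$ is finite and unknown.

**Assumption 2.** There is an unknown $\bar b\in\mathbb N^m$ with $b_t\le\bar b$ for all $t$.

A requirement is *fixed* if $b_t=b$ for all $t$. We then write $b(s)=\sum_ab(s,a)$ and $B=\sum_sb(s)\ge1$.

For $f:\mathcal S\to\mathbb R$ and $s'\sim p(\cdot|j)$, define
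$$\Delta_jf=\mathbb E[f(s')-f(s_j)],\qquad \mathcal E_jf=\mathbb E[(f(s')-f(s_j))^2],\qquad \mathrm{Var}_jf=\mathcal E_jf-(\Delta_jf)^2 .$$
Dropping $j$ gives the corresponding vector. We set $\sigma(f)=1+\Delta f$ and $|\mu|=\sum_j\mu_j$. We often use the identity
$$\Delta_j(f^2)=2f(s_j)\Delta_jf+\mathcal E_jf. \tag{1}$$

**Definition 2.** A *circulation* is a vector $\mu\ge0$ with $\mu\cdot\Delta f=0$ for all $f$. It is a *cover* of $b\in\mathbb R_+^m$ if $\mu\ge b$. Let $\phi(b)$ be the least mass $|\mu|$ of a cover. The set of *potentials* is $\mathcal H=\{h:\sigma(h)\ge0,\ \min h=0\}$.

The next lemma, proved in App. E, shows that $\phi$ is the right benchmark.

**Lemma 1.** Every potential takes values in $[0,D]$, and
$$\phi(b)=\max_{h\in\mathcal H}b\cdot\sigma(h)\le\sum_s(1+D_s)b(s).$$
For fixed $b$, every algorithm, even one that knows $p$, has $\mathbb ET\ge\phi(b)-D$ and $\mathcal C(\mathfrak A,b,\frac12)\ge\phi(b)-O(\sqrt{D\phi(b)}+D)$.

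Write $\mathrm{gap}_b(h)=\phi(b)-b\cdot\sigma(h)$. The duality gap of a cover $\mu$ and a potential $h$ is
$$\Gamma(\mu,h)=|\mu|-b\cdot\sigma(h)=(\mu-b)\cdot\sigma(h)\ge0.$$

**Definition 3.** The *noise radius* $R(b)$ is the smallest $R\ge Dm$ such that
$$m\,\mu\cdot\mathrm{Var}\,h\le R\,\big(R+\Gamma(\mu,h)\big)\quad\text{for all covers $\mu$ of $b$ and all }h\in\mathcal H. \tag{2}$$

Thus the variance of a primal-dual pair counts fully only when its duality gap is at most of order $R$.

## 3 Online Learning for SO Simulation

### 3.1 The SHADOW Algorithm

SHADOW runs a *virtual learner* that solves the covering program as if it had an SO. The real agent supplies this learner with samples by keeping its own visit counts proportional to the virtual ones. Two subroutines are used.

- GOTO$(g)$ brings the agent to state $g$, using its own data (App. B).
- PLAN$(\rho)$ approximates an optimal stopping problem with rewards $\rho\in\mathbb R^m$ and values capped at one (App. A). It returns functions $0\le W\le U\le1$ and a policy $\pi$. The amount of data it uses at pair $j$ is set by a power of two $n_j$, called the *size*.

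The algorithm proceeds in *attempts*. It maintains a residual requirement $c$, a scalar $\tau$ and a scale $L$, initially $c=b$ and $\tau=L=1$. For a large absolute constant $C$, attempt $i$ uses
$$\ell=\lceil C(i+\log(mB/\delta))\rceil,\quad \epsilon=\ell^{-2},\quad\zeta=\ell^{-3},\quad M=m\ell^{21},\quad\theta=\frac1{LBM\ell}.$$

**Step 1 (initialization).** Open two empty sample stores, called *visible* and *hidden*. Play every pair $3\ell^6$ times using GOTO, and put the outcomes in the hidden store. Each of these plays counts as a one-step run. Set
$$X_j=K_j=\ell^6,\quad w_j=\bar w_j=w_0:=\frac1{LB},\quad u=P_1=P_2=0,\quad f=0\in\mathbb R^S,\quad\Sigma=I_S.$$
Here $X$ and $K$ count visible and virtual plays, and $u$ is the virtual clock.

**Step 2 (planning).** Let
$$\psi(x,k)=e^{-\ell}\big((x/k)^{\ell^3}+(k/x)^{\ell^3}\big).$$
Round $X_j,K_j$ down to $\tilde X_j,\tilde K_j$ on the grid $\{\ell^6(1+\ell^{-6})^n:n\ge0\}$. Set
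$$r_j=-\partial_x\psi(\tilde X_j,\tilde K_j),\qquad\rho_j=r_j-7\zeta|r_j|.$$
Call PLAN$(\rho)$ on the visible store with depth $q=\lceil\log_2(4/\theta)\rceil$, and put $F=U-\zeta U^2$. If $U(s)=1$ for some $s$, perform Step 3. Otherwise perform Step 4.

**Step 3 (real runs).** Three times, call GOTO$(s)$ and then follow $\pi$. A run ends on reaching $\{W=0\}$. It is *interrupted* as soon as its own plays, added to the visible counts from before this step, would change some $\tilde X_j$ or $n_j$. The first run is stored as visible and added to $X$. The other two are stored as hidden.

**Step 4 (virtual tick).** Each pair has a *required channel* of rate $c_j$ and a *free channel* of rate $1/w_j$. Let $Q$ be the total rate and $du=\theta/Q$. Add $du$ to $u$, and add $(c_j+1/w_j)\,du$ to every $K_j$.

Select a channel with probability proportional to its rate, and let $j$ be its pair. Draw $\chi\sim\mathrm{Bernoulli}(\theta)$. If $\chi=1$, read the oldest unread hidden outcome $s'$ of $j$. Define $v\in\mathbb R^S$ by
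$$v\cdot\varphi=\theta\,\check\Delta_j\varphi+\chi\big(\varphi(s')-\varphi(s_j)-\check\Delta_j\varphi\big)\quad\text{for all }\varphi,$$
where $\check\Delta_j$ is the empirical drift on the planner's check batch. Put
$$J(\varphi)=v\cdot\varphi-6(v\cdot\varphi)^2,\qquad h=f-\zeta F/36,\qquad z=\theta/L+v\cdot h.$$
Then make three updates.

- Add $J(-\zeta F/36)$ to $P_1$ and $J(f)$ to $P_2$.
- If the channel was free, multiply $w_j$ by $1+(z-z^2)/(2\ell)$. If now $w_j>\bar w_j$, halve $w_j$ and double $\bar w_j$.
- Add $12vv^\top$ to $\Sigma$. Replace $f$ by the $\Sigma$-norm projection of $f+(1-12\,v\cdot f)\Sigma^{-1}v$ onto $[0,\frac1{24}]^S$.

**Step 5 (stopping).** The attempt is *aborted* if $P_1+P_2>M$, if it has made $\theta^{-2}$ ticks, or if $|\log(X_j/K_j)|>2\epsilon$ for some $j$. Otherwise it is *completed* if $u\ge1/6$. If neither applies, return to Step 2.

At the end of an attempt, let $Y_j$ count the plays of $j$ in all its runs. Set
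$$c_j\leftarrow(1-uY_j/K_j)\,c_j,\qquad\tau\leftarrow(1-3u)\,\tau,$$
and double $L$ if the attempt was aborted. SHADOW stops when $\tau<1/(2B)$. It declares failure if a needed hidden sample is missing or $c$ becomes negative.

### 3.2 Sample Complexity Guarantee of SHADOW

Throughout, $\tilde O$ hides polylogarithmic factors in $S$, $A$, $D$, $1/\delta$ and the total requirement.

**Theorem 1.** Under Asm. 1, for every fixed requirement $b$ and every $\delta\in(0,1)$,
$$\mathcal C(\mathrm{SHADOW},b,\delta)\le\phi(b)+\tilde O\big(R(b)\big).$$

**Proof idea.** The potential $\sum_j\psi(X_j,K_j)$ measures the mismatch between real and virtual counts. The planner either finds a run that reduces it, or returns a function $F$ certifying that it can grow only if the virtual flow is unbalanced. Adding $F$ to the virtual learner's prices charges this growth to the learner's regret. Hence $\tilde O(m)$ calls to GOTO suffice to track the virtual flow.

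The control variate in $v$ makes the regret depend on variances instead of second moments. A completed attempt halves the requirement and every dual gap almost exactly, so condition (2) remains usable for all residual requirements. The proof is in App. C.

**Adaptive requirements.** The same components cover the full setting of [1] (proof in App. D).

**Theorem 2.** Under Asm. 1 and 2, there are algorithms $\mathfrak A_1,\mathfrak A_2$ such that, for all adaptive requirements,
$$\mathcal C(\mathfrak A_1,b,\delta)\le65\sum_sD_s\bar b(s)+\tilde O(DSA),\qquad \mathcal C(\mathfrak A_2,b,\delta)=\tilde O\Big(\sqrt{SA}\,\big(\phi(\bar b)+DSA\big)\Big).$$

**Optimality.** The following bounds hold for every algorithm $\mathfrak A$ (proof in App. E).

**Theorem 3.** In (i) and (ii), let $A\ge2$, $d\ge1$, $0\le r\le2^d$ and $S=2^{d+1}+r$, with $SA$ above an absolute constant.

(i) For each $H\ge4$ and each $B\ge m(D/H)^2$, some instance with $D\asymp d+r+H$ and $\phi\asymp BD$ satisfies
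$$R(b)=O(H\sqrt{mB}),\qquad\mathcal C(\mathfrak A,b,\tfrac13)\ge\phi(b)+\Omega(H\sqrt{mB}).$$

(ii) Some deterministic instance with $D\asymp d+r$ and $B=1$ has $\mathcal C(\mathfrak A,b,\frac13)\ge\phi(b)+\Omega(DSA)$.

(iii) For $S=A$, there are adaptive requirements with arbitrarily large $\phi(\bar b)$ for which $\mathcal C(\mathfrak A,b,\frac13)\ge\sqrt{SA}\,\phi(\bar b)/32$, even if $p$ is known.

In (i), the excess in Thm. 1 is tight up to logarithms. It is smaller than the worst-case rate $\sqrt{DSA\phi}$ by the factor $D/H$, which can be of order $S$.

## 4 Applications of SHADOW

Let $V^\star(b)$ be the maximum of $\mu\cdot\mathrm{Var}\,h$ over pairs with $\Gamma(\mu,h)=0$.

**Corollary 1.** The sample complexity of SHADOW is at most:

(a) $\phi(b)+\tilde O\big(\sqrt{DSA\,\phi(b)}+DSA\big)$ in every communicating MDP;

(b) $\phi(b)+\tilde O(DSA)$ in every deterministic communicating MDP;

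(c) $k\phi(b)+\tilde O\big(\sqrt{SA\,kV^\star(b)}+\kappa_0\big)$ for the requirement $kb$, where $\kappa_0$ depends on $p$ and $b$ but not on $k$.

The proof is in App. D. By (c), if all optimal covers use only deterministic pairs, the excess is polylogarithmic in $k$, however noisy the rest of the MDP is.

**Sparse reward discovery.** For $b\equiv1$, part (a) gives $\tilde O(DSA)$ steps, compared with $\tilde O(D^{3/2}S^2A)$ in [1].

**Model estimation.** Collecting $k$ samples from every pair takes $k\phi(\mathbf 1)+\tilde O(\sqrt{SA\,kV^\star(\mathbf 1)}+\kappa_0)$ steps. By Lem. 1, the coefficient of $k$ is optimal in every MDP.

## 5 Conclusion

A learner can meet a fixed requirement in the time of the optimal cover, plus a term governed by the noise of near-optimal solutions. Revealing the requirement adaptively can cost a factor $\sqrt{SA}$.

Our logarithmic factors are large and unoptimized, so SHADOW is a theoretical construction. We show that $R(b)$ is necessary on the families of Thm. 3, not on every instance. We also do not know whether the additive term of $\mathfrak A_2$ can be lowered to $\tilde O(DSA)$.

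# Appendix

Constants in $O(\cdot)$ are absolute and independent of $C$, which is chosen last. For each store and pair $j$, outcomes are read in order from an independent i.i.d. *stack* with law $p(\cdot|j)$.

Let $\xi_t$ be adapted with $|\xi_t|\le1$, let $\mathbb E_t$ denote expectation given the past, and fix $\alpha\in(0,1]$. The bound $e^y\le1+y+y^2$ for $|y|\le1$ and Ville's inequality give, with probability at least $1-e^{-x}$ and at all times,
$$\sum_t(\xi_t-\mathbb E_t\xi_t)\le\alpha\sum_t\mathbb E_t\xi_t^2+x/\alpha. \tag{3}$$
We use $x=\ell$ unless stated otherwise.

## A Planning for Adaptively Chosen Rewards

Fix a depth $q\le\ell/8$ and put $\lambda=\ell^{-5}$. PLAN is a recursion on a complete binary tree with leaves at level $0$ and root at level $q$. Let $a_i=2^{i-q}$ and $\gamma_i=8\lambda i$.

**Data.** For each pair and each $n\in\{2,4,\dots,2^q\}$, reserve disjoint stack positions, smaller $n$ first. Each node of level $i+1$ gets a batch of $\lfloor na_i\rfloor$ samples, and there is one further *check batch* of $n$ samples. The sizes up to $n$ occupy at most $(q+2)n$ positions.

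The size $n_j$ is the largest $n$ for which $(q+2)n$ samples of $j$ have been seen. If there is none, $n_j=1$ and all batches are empty. The empirical drift on an empty batch is zero. A *task* is a pair $(\rho,n)$ of a reward vector and a size vector.

**Recursion.** A leaf returns $U(s)=W(s)=a_0\mathbf 1\{\max_a\rho(s,a)>0\}$ and a policy maximizing $\rho$.

A node of level $i+1$ obtains $(U_1,W_1,\pi_1)$ from its left child with rewards $\rho$. It then obtains $(U_2,W_2,\pi_2)$ from its right child with rewards $\rho'=\rho+\hat\Delta U_1$, where $\hat\Delta$ uses the node's own batches. With
$$\Phi=(\gamma_i+4\lambda)U_1-2\lambda U_1^2/a_i,$$
it returns
$$U=\min\{U_1+a_i,\ U_1+U_2+\Phi\},\qquad W=\max\{W_1,\ U_1+W_2-\Phi-q\gamma_ia_i\}.$$
The policy is $\pi_1$ where $W=W_1$, and $\pi_2$ elsewhere. At the root, set
$$F=U-\zeta U^2,\qquad G=(1-2\zeta)W+\zeta W^2.$$

Since $0\le\Phi\le8\lambda qa_i$, induction shows that at level $i$,
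$$0\le W\le U\le a_i,\qquad U-W\le q\gamma_ia_i,\qquad U(s)=a_i\ \text{ if }\max_a\rho(s,a)>a_i. \tag{4}$$
In particular, at the root $G\ge1/3$ wherever $U\ge1/2$.

**Lemma 2.** Fix a collection of $\exp(O(m\ell^8))$ sets, each containing at most $e^\ell$ tasks. With probability at least $1-e^{-\ell}$, every set in the collection has weights $\kappa_j\ge0$ with $\sum_j\kappa_j=O(m\ell^{14})$ such that all its tasks satisfy
$$\Delta_jF+\zeta\mathcal E_jF\le-\rho_j+3\zeta|\rho_j|+\kappa_j/n_j\quad\text{if }U(s_j)<1, \tag{5}$$
$$\Delta_jG-\zeta\mathcal E_jG\ge-\rho_j-3\zeta|\rho_j|-\kappa_j/n_j\quad\text{if }j=(s,\pi(s)),\ W(s)>0, \tag{6}$$
$$|\check\Delta_jF-\Delta_jF|\le\zeta\mathcal E_jF+\kappa_j/n_j\quad\text{for all }j. \tag{7}$$

*Proof.* **Joint concentration.** Each batch is applied to a function $\varphi$ with values in $[0,a]$. At a node, $(\varphi,a)=(U_1,a_i)$. For the check batch, treated as a final node, $(\varphi,a)=(F,1)$. For a task, node, sign and pair, define the score
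$$\lambda n_j\big[\pm(\hat\Delta_j-\Delta_j)\varphi-\lambda\mathcal E_j\varphi/a\big].$$
If the batch is empty, the score is at most one. Otherwise the batch has $n_ja$ samples. For fixed $\varphi$, the exponential of the score then has mean at most one, by $e^y\le1+y+y^2$.

Fix a set of tasks. Assign to each pair either nothing, or one task, node and sign with a nonempty batch. All tasks use the nodes in the same order, and $\varphi$ depends only on batches of earlier nodes. Revealing the batches node by node shows that the exponential of the *sum* of the assigned scores has mean at most one.

There are $e^{O(m\ell)}$ assignments. Let $\omega_j$ be the maximum of $1$ and all scores of $j$ in the set. A union bound over assignments and sets gives $\sum_j\omega_j=O(m\ell^8)$. With $\iota_j=\omega_j/(\lambda n_j)\ge a_0$, every batch therefore satisfies
$$|(\hat\Delta_j-\Delta_j)\varphi|\le\lambda\mathcal E_j\varphi/a+\iota_j. \tag{8}$$

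**Induction.** At level $i$, let $e=\gamma_i\rho^-+(3i+1)\iota$, where $\rho^-=\max(-\rho,0)$. We claim that
$$\rho+\Delta U\le e\ \text{ where }U<a_i,\qquad\rho+\Delta W\ge-e\ \text{ along $\pi$ where }W>0. \tag{9}$$
At a leaf this follows from $|\Delta U|\le a_0\le\iota$.

At level $i+1$, let $e,e'$ be the tolerances of the two children and $e''$ that of the node. Put
$$\xi=(\hat\Delta-\Delta)U_1,\qquad y=\rho^-+e-\Delta U_1.$$
Then $y\ge0$. This follows from (9) where $U_1<a_i$, and from $\Delta U_1\le0$ where $U_1=a_i$. Consequently $(\rho')^-\le y+|\xi|$. Also, (1) gives $\mathcal EU_1\le\Delta(U_1^2)+2a_iy$. By (8),
$$\begin{aligned}e'+|\xi|&\le\gamma_iy+2|\xi|+(3i+1)\iota\\&\le(\gamma_i+4\lambda)y+2\lambda\Delta(U_1^2)/a_i+(3i+3)\iota\\&=(\gamma_i+4\lambda)(\rho^-+e)+(3i+3)\iota-\Delta\Phi\ \le\ e''-\Delta\Phi.\end{aligned}$$
The last step uses $(\gamma_i+4\lambda)(1+\gamma_i)\le\gamma_{i+1}$ and $(\gamma_i+4\lambda)(3i+1)\le1$.

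The drift of a minimum is at most that of its active branch, and the reverse holds for a maximum. If the first branch of $U$ or $W$ is active, (9) is inherited from the left child.

If only the second branch of $U$ is active, then $U_2<a_i$ there, so
$$\rho+\Delta U\le e'+|\xi|+\Delta\Phi\le e''.$$
If only the second branch of $W$ is active, then $W_2>0$ there by (4), so
$$\rho+\Delta W\ge-e'-|\xi|-\Delta\Phi\ge-e''.$$
This proves (9).

**The root.** Set $\kappa_j=(3q+1)\omega_j/\lambda$ and note that $\gamma_q\le\zeta$. The maps $U\mapsto F$ and $W\mapsto G$ have slopes in $[1-2\zeta,1]$. Hence (1) turns (9) into (5) and (6). Finally, (7) follows from (8). ∎

**Runs.** Consider runs that start where $U\ge1/2$ and follow $\pi$ until $W=0$ or an interruption. Over one run, $G$ changes by at most $-\frac13+\mathbf 1\{\text{interrupted}\}$. Sum (6) and apply (3) to the increments of $-G$ with $\alpha=\zeta$. This gives
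$$\tfrac13\#\text{runs}+\sum_{\text{steps}}(-\rho_j-3\zeta|\rho_j|)\le\#\text{interruptions}+\sum_{\text{steps}}\frac{\kappa_j}{n_j}+\ell^4. \tag{10}$$

## B Reaching Adaptively Chosen Goals

**Lemma 3.** With probability at least $1-\delta$, for every $k$, the first $k$ calls to GOTO take at most $64\sum_{i\le k}D_{g_i}+\tilde O(Dm)$ steps. Goals and starting states may be chosen adaptively. Here $\tilde O$ also hides powers of $\log k$.

**Procedure.** GOTO works in stages $q=1,2,\dots$, each with a fresh store and with $\ell=\lceil C(q+\log(m/\delta))\rceil$. A stage starts with bonuses $\beta_j=8\ell$ and guesses $d_g=1$. It ends after $2^q$ steps, or when a guess exceeds $2^q$.

For goal $g$, put $\eta=1/(16d_g)$. Plan at depth $q$ with $\rho_j=\beta_j/n_j-\eta$, except that $\rho_j=2$ when $s_j=g$. Perform the first applicable action below, then plan again.

1. If some $j$ has $U(s_j)<1$ and $\check\Delta_jF>2\eta-\beta_j/(4n_j)$, double $\beta_j$.
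2. If $U<1/2$ at the current state, double $d_g$.
3. Follow $\pi$ until $W=0$. Interrupt if $g$ is reached, a size changes, or the stage ends.

*Proof of Lemma 3.* Fix a stage. By (4), a bonus with $\beta_j\ge3n_j$ is not doubled. The history of $(\beta,n)$ is therefore a word of length $O(mq)$ over $2m$ letters. Apply Lem. 2, associating with each word the tasks of all its prefixes, goals and guesses.

By (5) and (7), wherever $U<1$,
$$\check\Delta_jF\le2\eta-\beta_j/(2n_j)+2\kappa_j/n_j.$$
Thus $\beta_j$ is doubled only when $\beta_j<8\kappa_j$, and so $\beta_j\le8\ell+16\kappa_j$ throughout.

Next, suppose $d_g\ge D_g$ and action 1 does not apply. Let $V$ be the optimal hitting time of $g$, and put $\varphi=\frac14(1-V/(2d_g))^2\in[\frac1{16},\frac14]$. For an optimal pair $j$ with $s_j\ne g$, we have $\Delta_jV=-1$. Identity (1) then gives $\Delta_j\varphi-\mathcal E_j\varphi\ge2\eta$. By (3) and a union bound over goals, guesses, pairs and sizes,
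$$\check\Delta_j\varphi\ge2\eta-\ell/n_j.$$

Let $s$ maximize $\varphi-F$. If $U(s)<1$, then $s\ne g$ by (4). Its optimal pair then has $\check\Delta_j(\varphi-F)\ge(\beta_j/4-\ell)/n_j>0$, which is impossible at a maximum. Hence $U(s)=1$, and $U\ge F\ge1-\zeta-\frac3{16}>\frac12$ everywhere. So action 2 does not apply, which proves that $d_g\le2D_g$ always.

Apply (10) separately to the runs made with each value $d$ of the guess. In these runs,
$$-\rho_j-3\zeta|\rho_j|\ge\frac1{32d}-\frac{2\beta_j}{n_j}.$$
The sum of $1/n_j$ over the plays of $j$ is $O(q^2)$. There are at most $mq+1$ interruptions other than arrivals. These runs therefore take at most $32d\,(\#\text{arrivals}+O(m\ell^{16}))$ steps.

Summing over $d\le2D$ bounds the length of the stage by $64\sum D_{g_i}+O(Dm\ell^{16})$, where the sum is over its arrivals. Hence $k$ calls use $O(\log(kDm/\delta))$ stages. The failure probabilities sum to at most $\delta$. ∎

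## C Proof of Theorem 1

### C.1 One attempt

Index the ticks by $t$, and let $\mu_t$ be the increment of $K$ at tick $t$. The *virtual flow* is
$$\mu=\sum_t\mu_t=K-\ell^6\mathbf 1=uc+y,\qquad y_j=\sum_tdu_t/w_{t,j}.$$
Each tick has $|\mu_t|=\theta$.

**Lemma 4.** Suppose $\frac14\le|c|\le2B$ and $L\le2^i$. With probability at least $1-e^{-\ell/2}$, the following hold for attempt $i$, provided that its calls to GOTO return.

(a) No hidden sample is missing, and the third abort condition never occurs. There are $O(\ell^3M)$ runs, and $Y_j=(3+O(\epsilon))K_j$.

(b) $|P_1|+|P_2|=O(M)$, and
$$|\mu|+L(P_1+P_2)\le u\phi(c)+O(Lm\ell^2+D\ell).$$

(c) For $\nu\in\{\mu,Y\}$, all $h\in\mathcal H$ and all $\Lambda'\ge D$,
$$|\nu\cdot\Delta h|\le\nu\cdot\mathrm{Var}\,h/\Lambda'+O(\Lambda'\ell^3M).$$

(d) If the attempt is completed, every circulation $\nu$ satisfies $\sum_j\nu_j/\mu_j\le12|\nu|/L$.

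*Proof.* Consider the ideal process in which ticks read the hidden stacks whether or not the entries have been collected. Its ticks and visible runs do not depend on unread hidden entries, so each entry is fresh when read. The real process agrees with it until the first shortage. Parts 1–3 below concern the ideal process, and Part 4 rules out a shortage.

For large $C$ we have $\log(1/\theta)\le\ell/20$. Since $du\le4\theta$, we have $u\le1/5$. The interruption and abort rules ensure $|\log(X_j/K_j)|\le3\epsilon$ throughout. Also $n_j\ge X_j/(2\ell^6)$.

The history of $(\tilde X,\tilde K,n)$ is a word of length $O(m\ell^7)$ over $3m$ letters, and each task is determined by a prefix of this word. Hence Lem. 2 applies, and
$$\sum_{\text{visible steps}}\frac{\kappa_j}{n_j}+\sum_{t,j}\mu_{t,j}\frac{\kappa_j}{n_j}=O(\ell^7)\sum_j\kappa_j=O(M). \tag{11}$$

**1. The price learner.** For $\varphi\in[0,\frac1{24}]^S$ we have $|v_t\cdot\varphi|\le\frac1{12}$. Expanding the quadratic $J_t$ around $f_t$ and using the projection inequality gives
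$$2(J_t(\varphi)-J_t(f_t))\le\|f_t-\varphi\|^2_{\Sigma_{t-1}}-\|f_{t+1}-\varphi\|^2_{\Sigma_t}+4\|v_t\|^2_{\Sigma_t^{-1}}.$$
The last terms sum to at most $\frac13\log\det\Sigma=O(S\ell)$. Therefore
$$\sum_tJ_t(\varphi)\le P_2+O(S\ell). \tag{12}$$

Now let $\varphi_t$ be predictable with span at most $\frac1{24}$. Given that pair $j$ is selected, $v_t\cdot\varphi_t$ has mean $\theta\Delta_j\varphi_t$. Its second moment is at most
$$2\theta^2+2\theta\big(\mathrm{Var}_j\varphi_t+(\check\Delta_j\varphi_t-\Delta_j\varphi_t)^2\big).$$
Apply (3) to $-J_t(\varphi_t)$ with $\alpha=1$, using $|J_t(\varphi_t)|\le\frac32|v_t\cdot\varphi_t|$ and $\sum_t\theta^2\le1$. We obtain
$$\sum_t\mu_t\cdot\Big(\Delta\varphi_t-18\,\mathrm{Var}\,\varphi_t-18(\check\Delta\varphi_t-\Delta\varphi_t)^2\Big)\le\sum_tJ_t(\varphi_t)+x+18. \tag{13}$$

**2. Tracking.** Let $\Psi=\sum_j\psi(X_j,K_j)$, and note that $\partial_k\psi=-(x/k)\,\partial_x\psi$. During a step or a tick, the counters stay within a factor $1+2\ell^{-6}$ of their rounded values.

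If $|\log(\tilde X_j/\tilde K_j)|\le\epsilon$, both derivatives and $\rho_j$ are $O(\ell^3/X_j)$. Otherwise $-\partial_x\psi$ is within $3\zeta|r_j|$ of $r_j$. In that case $r_j$ has the sign of $K_j-X_j$, so $\partial_k\psi\le r_j-\epsilon|r_j|/2$. In both cases,
$$\partial_x\psi\le-\rho_j-3\zeta|\rho_j|+O(\ell^3/X_j),\qquad\partial_k\psi\le\rho_j-3\zeta|\rho_j|+O(\ell^3/X_j).$$
The $O(\ell^3/X_j)$ terms contribute $O(m\ell^4)$ in total.

By (10) and (11), the visible runs change $\Psi$ by at most $O(M)-\frac13\#\text{visible runs}$. At a tick, $U<1$ everywhere. So by (5) and (11), the ticks change $\Psi$ by at most
$$\sum_t\mu_t\cdot(-\Delta F_t-\zeta\mathcal EF_t)+O(M).$$
By (7),
$$\mathrm{Var}_jF+(\check\Delta_jF-\Delta_jF)^2\le2\mathcal E_jF+2\kappa_j/n_j.$$
Thus (13) with $\varphi_t=-\zeta F_t/36$ yields
$$\Psi+\tfrac13\#\text{visible runs}\le36\ell^3P_1+O(M). \tag{14}$$

This gives $P_1\ge-O(M)$, and (12) with $\varphi=0$ gives $P_2\ge-O(M)$. The abort rule ensures $P_1+P_2\le M+1$, so both are $O(M)$ in absolute value. By (14), there are $O(\ell^3M)$ runs and $\Psi<e^\ell$. The third abort condition would force $\Psi\ge e^\ell$, so it never occurs.

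**3. The rate learner.** Define $I_j=\sum_tdu_t\,(1/L+\Delta_jh_t)$. For every circulation $\nu$,
$$\nu\cdot I=u|\nu|/L. \tag{15}$$
We have $|z_t|\le1/4$, and hence $e^{\alpha(z_t-z_t^2)}\le1+\alpha z_t$ for $\alpha\in[0,1]$.

The probability of ever selecting a free channel with $w_j>e^\ell$ is at most $me^{-\ell}/\theta$. We may therefore assume that each $\bar w_j$ doubles $O(\ell)$ times.

For each possible value $\bar w$ of the ceiling, use the exponential inequality with $\alpha=w_{t,j}/\bar w$ on the ticks that select the free channel of $j$. Ville's inequality and a union bound give, at all times,
$$\sum_{t\text{ free at }j}w_{t,j}(z_t-z_t^2)\le I_j+\ell\bar w_j.$$
Halvings have removed at least $(\bar w_j-w_0)/2$ from $w_j$. So the left side is at least $2\ell(w_j-w_0)+\ell(\bar w_j-w_0)$, and
$$I_j\ge2\ell w_j-3\ell w_0. \tag{16}$$

For the required channels, the same exponential inequality gives $\sum(z_t-z_t^2)\le c\cdot I+\ell$. Apply (15) to an optimal cover of $c$, and use (16) with $\phi(c)\le4DB$. This gives
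$$c\cdot I\le u\phi(c)/L+12\ell D/L.$$

For the free channel of $j$, the inequality $\log(1+x)\ge x-x^2$ gives
$$\sum_{t\text{ free at }j}(z_t-2z_t^2)\le2\ell\big(\log(w_j/w_0)+\#\text{halvings}\big)=O(\ell^2).$$
Finally,
$$z_t-2z_t^2\ge\theta/L-6\theta^2+J_t(f_t)+J_t(-\zeta F_t/36).$$
Summing over all ticks proves (b).

By (15) and (16), $\nu\cdot w\le2|\nu|/L$ at all times. Cauchy–Schwarz gives $u^2\le\mu_j\sum_tw_{t,j}\,du_t$. Hence $\sum_j\nu_j/\mu_j\le2|\nu|/(Lu)$, which proves (d).

**4. Supply.** Here we use the filtration of all real observations, up to the first shortage. The three runs of Step 3 have the same conditional law. Each plays $j$ at most $2X_j\ell^{-6}$ times.

Apply (3) to the rescaled counts, with $\alpha=\epsilon$ and both signs, for each dyadic upper bound on $X_j$. Each of the three cumulative counts is then $X_j-\ell^6+O(\epsilon X_j)$. Including Step 1, we get $Y_j=(3+O(\epsilon))K_j$. The hidden store has received at least $(2-O(\epsilon))K_j$ samples of $j$.

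In the ideal process, (3) with $\alpha=1/2$ bounds the number of reads by $\frac32\mu_j+2\ell\le\frac32K_j-1$. So there is no shortage, and (a) follows.

**5. Balance.** Take an $e^{-\ell}$-net of $[0,\frac1{24}]^S$, and fix $\varphi$ in it. By Hoeffding's lemma, a check batch of size $n\ge2$ satisfies
$$\mathbb E\exp\big(n(\check\Delta_j\varphi-\Delta_j\varphi)^2\big)\le\sqrt2.$$
For $n=1$ the squared error is at most one. The batches are independent. Hence, simultaneously over the net, the sum of $n(\check\Delta_j\varphi-\Delta_j\varphi)^2$ over all pairs and sizes is $O(m\ell)$.

The virtual flow through $j$ while $n_j=n$ is at most $4\ell^6n$. Therefore (13) with $x=2S\ell$, together with (12), gives
$$\mu\cdot\Delta\varphi\le18\,\mu\cdot\mathrm{Var}\,\varphi+O(M).$$
For the real runs, apply (3) to the centered increments of $-\varphi$ and telescope within each run. This gives
$$Y\cdot\Delta\varphi\le Y\cdot\mathrm{Var}\,\varphi+O(\ell^3M).$$
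Both bounds extend from the net to the cube at cost $O(1)$. Taking $\varphi=h/(24\Lambda')$ and $\varphi=(D-h)/(24\Lambda')$ proves (c).

The failure probabilities sum to less than $e^{-\ell/2}$. ∎

### C.2 Progress of an attempt

Fix any $\Lambda\ge R(b)/m$, and set $Z=\Lambda\ell^6M$.

**Lemma 5.** Suppose that an attempt starts with $L\le\Lambda\ell^6$ and with
$$\tfrac\tau2b\le c\le2\tau b,\qquad\tfrac\tau2\,\mathrm{gap}_b-\ell Z\le\mathrm{gap}_c\le2\tau\,\mathrm{gap}_b+\ell Z\ \text{ on }\mathcal H. \tag{17}$$
On the event of Lem. 4, the new residual $c'$ satisfies $c'\ge c-Y$ and
$$|Y|=\phi(c)-\phi(c')+O(Z),$$
$$c'_j=(1-3u+O(\epsilon))\,c_j,\qquad\mathrm{gap}_{c'}=(1-3u+O(\epsilon))\,\mathrm{gap}_c+O(Z).$$
Moreover, the attempt is aborted only if $L\le\Lambda\ell^6/2$.

*Proof.* Since $\mu=uc+y$, every $h\in\mathcal H$ satisfies
$$y\cdot\sigma(h)=u\,\mathrm{gap}_c(h)+\big(|\mu|-u\phi(c)\big)+\mu\cdot\Delta h. \tag{18}$$
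The middle term is at most $O(Z)$ by Lem. 4(b).

**Variance of the virtual flow.** Fix $h\in\mathcal H$. By (2), every cover $\nu$ of $b$ satisfies
$$\nu\cdot(1-\mathrm{Var}\,h/\Lambda)\ge b\cdot\sigma(h)-m\Lambda.$$
Linear programming duality gives $h'\in\mathcal H$ with
$$\mathrm{Var}\,h\le\Lambda\,\sigma(h'),\qquad b\cdot\mathrm{Var}\,h/\Lambda+\mathrm{gap}_b(h')\le\mathrm{gap}_b(h)+m\Lambda.$$
By (17), it follows that
$$c\cdot\mathrm{Var}\,h/\Lambda+\mathrm{gap}_c(h')\le4\,\mathrm{gap}_c(h)+O(\ell Z). \tag{19}$$

Let $\Xi=\max_{h\in\mathcal H}[\mu\cdot\mathrm{Var}\,h/\Lambda-8\,\mathrm{gap}_c(h)]$. Lem. 4(c) with $\Lambda'=8\Lambda$ gives
$$\mu\cdot\Delta h'\le\Xi/8+\mathrm{gap}_c(h')+O(Z).$$
Using (18) for $h'$ and then (19) twice,
$$\mu\cdot\mathrm{Var}\,h/\Lambda\le u\,c\cdot\mathrm{Var}\,h/\Lambda+y\cdot\sigma(h')\le8\,\mathrm{gap}_c(h)+\Xi/8+O(\ell Z).$$
Hence $\Xi=O(\ell Z)$.

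Now apply Lem. 4(c) with $\Lambda'=\Lambda/\epsilon$, using $Y\le4\mu+4\ell^6\mathbf 1$. For all $h\in\mathcal H$,
$$|\mu\cdot\Delta h|+|Y\cdot\Delta h|=O\big(\epsilon\,\mathrm{gap}_c(h)+Z/\ell\big). \tag{20}$$

**Aborts.** Take $h$ optimal for $c$ in (18). The left side is nonnegative, so (20) gives $u\phi(c)-|\mu|\le O(Z/\ell)$. If $P_1+P_2>M$, Lem. 4(b) then forces $LM=O(Z/\ell)$, and so $L\le\Lambda\ell^6/2$.

If the tick limit is reached, then $LBM\ell=|\mu|=O(DB+LM+D\ell)$. This forces $L<D\le\Lambda$.

**The residual.** Put $x_j=Y_j/K_j=3+O(\epsilon)$. This gives the formula for $c'$, and also
$$Y_j=(c_j-c'_j)+x_jy_j+x_j\ell^6.$$
In particular $c'\ge c-Y$. Take the inner product with $\sigma(h)\ge0$, and use (18) and (20):
$$\begin{aligned}\phi(c)-|Y|-c'\cdot\sigma(h)&=\mathrm{gap}_c(h)+Y\cdot\Delta h-(3+O(\epsilon))\,y\cdot\sigma(h)+O(Z)\\&=(1-3u+O(\epsilon))\,\mathrm{gap}_c(h)+O(Z).\end{aligned}$$
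Minimizing over $h$ gives $\phi(c)-|Y|-\phi(c')=O(Z)$. Subtracting this from the last display gives the formula for $\mathrm{gap}_{c'}$. ∎

### C.3 Putting the attempts together

Run GOTO with confidence $\delta/2$ and take $\Lambda=R(b)/m$. The failure probabilities in Lem. 4 sum to at most $\delta/2$.

The hypotheses of Lem. 5 hold initially, and they are preserved for three reasons.

- The scale $L$ is doubled only when $L\le\Lambda\ell^6/2$.
- Since $1-3u\ge2/5$ and $\sum_i\epsilon_i\le2/C^2$, the relative errors multiply to a factor in $[\frac12,2]$.
- The additive errors after $i$ attempts total $O(iZ_i)\le\ell_iZ_i$.

While $\tau\ge1/(2B)$, (17) also gives $\frac14\le|c|\le2B$, as Lem. 4 requires.

A completed attempt at least halves $\tau$, and an aborted one doubles $L\le\Lambda\ell^6$. Since $\Lambda\le2D\sqrt B$ (App. D), there are $O(\log(mBD/\delta))$ attempts.

At termination, every $c_j<1$. The unmet requirement at $j$ is an integer that is at most $c_j$, so it is zero.

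The runs take $\sum_i|Y^{(i)}|\le\phi(b)+\sum_iO(Z_i)=\phi(b)+\tilde O(R(b))$ steps. By Lem. 3, the $\tilde O(m)$ calls to GOTO take $\tilde O(Dm)\le\tilde O(R(b))$ steps. ∎

## D Proofs of Corollary 1 and Theorem 2

*Proof of Corollary 1.* For $h\in\mathcal H$, identity (1) and $\Delta h\ge-1$ give
$$\mathrm{Var}\,h\le\Delta(h^2)+2D. \tag{21}$$
So every cover satisfies $\mu\cdot\mathrm{Var}\,h\le2D|\mu|\le2D(\phi+\Gamma)$. Hence
$$R(b)\le\max\{2Dm,\sqrt{2Dm\phi(b)}\},$$
which gives (a). In case (b), all variances vanish and $R(b)=Dm$.

For (c), we use Hoffman's bound [14]: the distance to a nonempty polyhedron is at most a constant times the violation of its defining inequalities. Thus every feasible $(\mu,h)$ lies within a constant times $\Gamma(\mu,h)$ of an optimal pair. Potentials and optimal covers are bounded, so for some $\kappa_1=\kappa_1(p,b)$,
$$\mu\cdot\mathrm{Var}\,h\le V^\star(b)+\kappa_1\Gamma(\mu,h).$$
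This inequality is homogeneous in $(\mu,b)$. Hence $R(kb)\le\max\{Dm,\sqrt{mkV^\star(b)},m\kappa_1\}$. ∎

*Proof of Theorem 2.* Algorithm $\mathfrak A_1$ repeatedly picks an undersampled pair, calls GOTO and plays the pair. It picks $j$ at most $\bar b_j$ times, so Lem. 3 gives the bound.

Algorithm $\mathfrak A_2$ works in rounds $i=1,2,\dots$. Round $i$ starts with one attempt with $c=b=\mathbf 1$ and $L=2^{i-1}$. If this attempt is aborted, the round ends. Otherwise, whenever a pair is undersampled, $\mathfrak A_2$ calls SHADOW to double its count. The round ends once more than $\sqrt m$ distinct pairs have needed this. Confidence levels are chosen to sum to at most $\delta$.

Since $R(\mathbf 1)\le2Dm$, Lem. 5 applies with $\Lambda=\max\{2D,L/\ell^6\}$. The opening attempt therefore costs $\tilde O(m(D+L))$ steps, and it is completed once $L\ge2D\ell^6$.

Apply Lem. 4(d) to an optimal cover of $\bar b$. Since $Y\ge\mu$, at most $12\phi(\bar b)/L$ pairs can ever be undersampled after a completed attempt. So $L$ never exceeds $\tilde O(D+\phi(\bar b)/\sqrt m)$.

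Each round makes $\tilde O(\sqrt m)$ calls to SHADOW. Each call has a requirement of at most $\bar b$, and thus costs $\tilde O(\phi(\bar b)+Dm)$ by Cor. 1(a). Summing over the logarithmically many rounds proves the bound. ∎

## E Lower Bounds

*Proof of Lemma 1.* For $h\in\mathcal H$, the process $h(s_t)+t$ is a submartingale under every policy. Optional stopping at $g$ gives $h(s)-h(g)\le D_g$. Hence $h\le D$ and $\sigma_j(h)\le1+D_{s_j}$. The formula for $\phi$ is linear programming duality.

For any algorithm,
$$N_t\cdot\sigma(h)=t+h(s_{t+1})-h(s_1)-\mathcal M_t,$$
where $\mathcal M_t$ is a martingale with bounded increments. Take $h$ optimal for $b$. The left side is at least $\phi(b)$ once $N_t\ge b$, so optional stopping gives the bound in expectation. By (21), $\mathbb E\mathcal M_t^2\le D^2+2Dt$, and Chebyshev's inequality gives the quantile bound. ∎

*Proof of Theorem 3.* **(i)** We adapt the hidden-action construction of [15]. The agent starts at the root of a deterministic binary tree of depth $d$. At each leaf, one action returns to the root, and the other actions are *arms*. There are $k=(A-1)2^d\ge m/6$ arms.

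An ordinary arm moves to a goal state with probability $1/H$, and otherwise stays put. One special arm succeeds with probability $(1+\xi)/H$, where $\xi=\frac12\sqrt{k/B}\le1$. From the goal, a deterministic corridor of $r$ states leads back to the root. The requirement is $B$ plays of one action at the goal.

Put $\Lambda_0=d+r+1+H/(1+\xi)$. Every circulation has $|\mu|\ge\Lambda_0\,\mu(\text{goal})$, with equality for the cycle through the special arm. Hence $\phi=B\Lambda_0$.

We first bound $R(b)$. For an arm $j$ with success probability $p_j$, let $x=h(\text{goal})-h(s_j)$. Then $\sigma_j(h)=1+p_jx\ge0$, so $x\in[-H,D]$ and
$$\mathrm{Var}_jh\le p_jx^2\le2H+D\sigma_j(h).$$
The flow through the arms is at most $H\mu(\text{goal})\le H(B+\Gamma/\Lambda_0)$. Thus $\mu\cdot\mathrm{Var}\,h\le2BH^2+9D\Gamma$, and $R(b)=O(H\sqrt{mB})$.

Now consider the first $n=\lfloor BH/10\rfloor$ pulls in the MDP with no special arm. Some arm $j$ receives at most $n/k$ of them in expectation. Let $E$ be the event that $j$ receives at most $n/2$ of these pulls and that fewer than $B$ of them succeed. Markov's inequality gives $\mathbb P(E)\ge0.9-2/k$.

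Making $j$ special changes the law of these pulls by a KL divergence of at most $2n\xi^2/(kH)\le1/20$. By Pinsker's inequality, $E$ then still has probability at least $0.7$. On $E$, reaching $B$ successes requires at least $n/2$ ordinary pulls.

The number of successes minus its compensator, stopped at the $B$-th success, has second moment at most $B$. It therefore stays below $2\sqrt B$ with probability at least $3/4$. On both events,
$$T\ge B(d+r+1)-r+\frac{H(B-2\sqrt B)}{1+\xi}+\frac{\xi n}4\ge\phi+\Omega(H\sqrt{mB}).$$
The two events hold together with probability above $1/3$.

**(ii)** Use the same graph with deterministic arms. The special arm leads to the goal, and the others lead to the successor of the goal. Then $\phi=O(D)$. If the special arm is uniformly random, at least $\lfloor k/2\rfloor$ other arms are tried first with probability at least $1/2$. Each such try costs $d+r+1$ steps.

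**(iii)** Let $S=A=k$, and let every action move one step along a directed cycle. Draw independent uniform actions $a_1,\dots,a_k$. Stage $i$ requires $n\ge32$ plays of $(i,a_i)$ and is revealed at the moment stage $i-1$ is met. Then $\phi(\bar b)=kn$.

Within $t=k^2n/32$ steps, each state is visited at most $kn/16$ times. So at most $k/8$ of its actions receive $n/2$ plays. Call a stage *cheap* if its pair already has $n/2$ plays when it is revealed. Each stage revealed by time $t$ is cheap with conditional probability at most $1/8$.

With probability at least $3/4$, at most $k/2$ of these stages are cheap. Every other stage lasts at least $kn/4$ steps, so finishing would take at least $k^2n/8>t$ steps. Averaging gives a fixed sequence $a_1,\dots,a_k$ for which $T>t$ with probability at least $3/4$. ∎
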